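# Which Shapes Can Variance Give to Regret? A Characterization for Every Contextual Bandit Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable contextual bandits with adversarial contexts and hidden reward variances that sum to at most $\Lambda\ge1$. For every finite function class $\mathcal F$, we determine the minimax regret $\mathfrak M(\Lambda)$ up to an additive $\sqrt\Lambda$ and factors logarithmic in $|\mathcal F|$ and the horizon $T$. The answer is given by a deterministic game that joins the decision-estimation coefficient to the eluder dimension. It has three consequences.

- **A square-root law.** Every class admits regret $\tilde O(D\sqrt{\Lambda\log|\mathcal F|}+D\log|\mathcal F|)$, where $D=1+\mathfrak M(1)$. A class therefore has a good second-order bound if and only if it is easy with almost no noise.
- **All shapes.** Up to logarithmic factors, the curves $\Lambda\mapsto\mathfrak M(\Lambda)+\sqrt\Lambda$ are exactly the nondecreasing functions $\phi$ with $\sqrt\Lambda\le\phi(\Lambda)\le T$ and $\phi(\Lambda)/\sqrt\Lambda$ nonincreasing.
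- **The role of optimal values.** With $A$ actions, regret $\tilde O(\sqrt{Ad_V\Lambda\log|\mathcal F|}+Ad_V\log|\mathcal F|)$ is achievable, however large the eluder dimension of $\mathcal F$ is. Here $d_V-1$ is the eluder dimension of the optimal values $x\mapsto\max_af(x,a)$.

The characterization and a square-root law also hold when the adversary must set the variance before seeing the action.

## 1 Introduction

A contextual bandit learner repeatedly sees a context, takes an action, and observes a noisy reward. With $A$ actions and a class $\mathcal F$ containing the mean reward function, regret $O(\sqrt{AT\log|\mathcal F|})$ is always achievable (Foster and Rakhlin, 2020). Second-order bounds try to replace $T$ by the total variance $\Lambda$. This works for multi-armed bandits (Audibert et al., 2009) and linear contextual bandits (Zhao et al., 2023).

Jia, Qian, Rakhlin and Wei (2024) showed that it fails for general classes. They constructed classes of eluder dimension $d_{\rm elu}$ that force regret $\Omega(\min\{\sqrt{d_{\rm elu}\Lambda}+d_{\rm elu},\sqrt{AT}\})$. They and Pacchiano (2025) also proved the upper bound $\tilde O(d_{\rm elu}\sqrt{\Lambda\log|\mathcal F|}+d_{\rm elu}\log|\mathcal F|)$.

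These results concern the hardest class of a given eluder dimension. Even if they matched, they would not say how variance affects the regret of a given class, since a class can have a huge eluder dimension and still benefit fully from low noise. The usual tool for such questions is the decision-estimation coefficient (DEC) of Foster et al. (2021, 2023). Its known regret characterizations, however, concern rates of $\sqrt T$ and above, while second-order bounds are most useful below $\sqrt T$.

This paper gives a complexity measure that governs the regret of each class at each variance level. It comes from a game with no noise in it. An adversary presents contexts, a learner explores each one within a cost limit, and the adversary must keep exhibiting an undetected function with a high optimal value. With one stage this is a form of the constrained DEC. With many stages it is an eluder condition in which the learner picks the actions. The "local" and "global" sources of regret described by Jia et al. thus become two regimes of one quantity.

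## 2 Preliminaries

Fix a finite context set $\mathcal X$, a set $\mathcal A$ of $A<\infty$ actions, a finite class $\mathcal F\subset[0,1]^{\mathcal X\times\mathcal A}$, and $T\ge2$. An environment fixes $f^\star\in\mathcal F$. In round $t$ it chooses $x_t$, the learner chooses $a_t$, and a reward $r_t\in[0,1]$ is drawn from a law with mean $f^\star(x_t,a_t)$. Contexts and reward laws may depend on the whole past. With $V_f(x)=\max_af(x,a)$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(V_{f^\star}(x_t)-f^\star(x_t,a_t)\big).$$

We use the two adversaries of Jia et al. For the *strong* adversary, $\sigma_t^2$ is the conditional variance of the reward of $a_t$. For the *weak* adversary, it is the largest such variance over all actions. An environment has *budget* $\Lambda$ if $\sum_t\sigma_t^2\le\Lambda$ along every history. The learner never sees $\sigma_t$. Let
$$\mathfrak M(\Lambda)=\inf_{\text{algorithms}}\ \sup_{\text{environments with budget }\Lambda}\mathbb E\,\mathrm{Reg}_T$$
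for the strong adversary, and define $\mathfrak M^{\rm w}(\Lambda)$ likewise for the weak one. We study $\Lambda\ge1$. At $\Lambda=0$, an arbitrarily small perturbation of the class can make one reward identify $f^\star$.

Write $L=\log(2|\mathcal F|T)$, $a\vee b=\max\{a,b\}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbol $\lesssim$ hides only absolute constants. For $m\in[0,1]^{\mathcal A}$, put $\bar m=\max_am(a)$ and $\Delta_m(a)=\bar m-m(a)$. An action with $\Delta_m(a)=0$ is *greedy*.

**Definition 2.1** (Russo and Van Roy, 2013). The eluder dimension $d_{\rm elu}(\mathcal U;\alpha)$ of a class $\mathcal U$ is the largest $n$ for which there are $\alpha_0\ge\alpha$, points $z_i$, and $h_i,h_i'\in\mathcal U$ such that, for all $i\le n$,
$$\sum_{j<i}(h_i-h_i')^2(z_j)\le\alpha_0^2\quad\text{and}\quad|h_i-h_i'|(z_i)>\alpha_0.$$

## 3 Results Overview

### 3.1 Strong Adversary Case (Section 4)

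We define the *decision-eluder complexity* $\mathsf E(\Lambda)$ and prove that, for every class and every $\Lambda\ge1$,
$$\mathsf E(\Lambda)\ \lesssim\ \mathfrak M(\Lambda)+\sqrt\Lambda\ \lesssim\ L\log^2T\cdot\mathsf E(\Lambda).\tag{1}$$
The gap does not depend on $A$ or $|\mathcal X|$, and no regularity condition is needed. At the price of one more $\log T$, a single algorithm attains the upper bound for all $\Lambda$. The term $\sqrt\Lambda$ is the scale of the total reward noise. The factor $\log|\mathcal F|$ cannot be removed from (1), as shown in Section 5.

### 3.2 The Shape of the Regret (Section 5)

From (1) we derive the square-root law (Theorem 5.1), the classification of regret curves (Theorem 5.2), and the bound through optimal values (Theorem 5.3).

### 3.3 Weak Adversary Case (Section 6)

Changing how the game measures information gives a complexity $\mathsf E^{\rm w}$ for which (1) holds with $\mathfrak M^{\rm w}$.

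| Setting | Upper bound (omitting $\log T$) | Lower bound | Lower bound holds for |
|---|---|---|---|
| Strong (Jia et al.) | $d_{\rm elu}\sqrt{\Lambda L}+d_{\rm elu}L$ | $\sqrt{d_{\rm elu}\Lambda}+d_{\rm elu}$ | some class |
| Weak, $\sigma_t$ revealed (Jia et al.) | $\sqrt{A\Lambda L}+d_{\rm elu}L$ | $\sqrt{A\Lambda}+d_{\rm elu}$ | some class |
| Strong (Theorems 4.4, 4.5) | $L\,\mathsf E(\Lambda)$ | $\mathsf E(\Lambda)-O(\sqrt\Lambda)$ | every class |
| Weak (Theorem 6.1) | $L\,\mathsf E^{\rm w}(\Lambda)$ | $\mathsf E^{\rm w}(\Lambda)-O(\sqrt\Lambda)$ | every class |

*Table 1. The first two rows assume $A\le d_{\rm elu}$, and their lower bounds are capped at $\sqrt{AT}$.*

### 3.4 Comparison with the Decision-Estimation Coefficient

The closest earlier results are the constrained DEC bounds of Foster, Golowich and Han (2023) and Glasgow and Rakhlin (2023). Chen and Rakhlin (2025) extend them to changing environments, including adversarial contexts. These coefficients are one-stage quantities. Their lower bounds use stationary environments, and the bounds match under growth conditions. In (1), the adversary may move through a sequence of contexts, each easy on its own, and the result resolves regret down to $\sqrt\Lambda$. Appendix A gives further credits.

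## 4 Strong Adversary Case

### 4.1 The Decision-Eluder Game

For $y,\mu\in[0,1]$ and $v\ge0$, let $\psi(y\mid\mu,v)=0$ if $y=\mu$, and otherwise
$$\psi(y\mid\mu,v)=\frac{(y-\mu)^2}{v+b\,|y-\mu|},\qquad b=\begin{cases}1-\mu&\text{if }y>\mu,\\ \mu&\text{if }y<\mu.\end{cases}$$
Up to constants, this is the least information one reward can carry for telling mean $y$ from mean $\mu$ at variance $v$ (Lemmas B.1 and B.2).

**Definition 4.1.** Fix $\Lambda,R,\beta,\varepsilon>0$ and an integer $d\ge1$. For a context $x$, a vector $m\in[0,1]^{\mathcal A}$ and a distribution $p$ on $\mathcal A$, set
$$v_m(a)=\min\Big\{m(a)(1-m(a)),\ \frac\Lambda R\big(\varepsilon+\Delta_m(a)\big)\Big\},$$
$$I(f;x,m,p)=\mathbb E_{a\sim p}\,\psi\big(f(x,a)\mid m(a),v_m(a)\big).$$
In each stage $i=1,\dots,d$, the adversary announces $(x_i,m_i)$. The learner then replies with a distribution $p_i$ satisfying $\mathbb E_{p_i}\Delta_{m_i}\le\varepsilon$. A *witness* for stage $i$ is a function $f_i\in\mathcal F$ with
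$$V_{f_i}(x_i)\ge\bar m_i+d\varepsilon\qquad\text{and}\qquad\sum_{j\le i}I(f_i;x_j,m_j,p_j)\le\frac{\beta d\varepsilon}R.\tag{2}$$
The adversary wins if every stage has a witness.

Let $\mathsf E_\beta(\Lambda)$ be the supremum of $\sqrt{\beta\Lambda}$ and of all $R$ such that the adversary has a winning strategy for some $d$ and some $\varepsilon\ge R/T$. Write $\mathsf E=\mathsf E_1$.

A stage stands for $R/(d\varepsilon)$ rounds on one context. Exploring at cost $\varepsilon$ per round through all stages costs $R$, and so does missing a single witness. The game has finite length, so one of the players has a winning strategy. A win for the adversary requires $d\varepsilon\le1$, and hence $R\le T$.

**Example.** Consider the two-action class of Jia et al. on $N\le\sqrt T$ contexts. A safe action pays $1/2$. A risky action pays $0$, except under $f_i$ at context $i$, where it pays $1$. Take $d=N$ and $\varepsilon=1/(2N)$, and announce the contexts in order with $m_i=(1/2,0)$. Each reply puts mass at most $1/N$ on the risky action, so $f_i$ is a witness for $R=N/2$ and $\beta=1$. Thus $\mathsf E(1)\ge N/2$, although no single context is hard.

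**Lemma 4.2 (Scaling).** $\mathsf E_\beta(\Lambda)$ is nondecreasing in $\beta$ and $\Lambda$. For $\lambda\ge1$,
$$\text{(a)}\ \ \mathsf E_{\lambda\beta}(\lambda\Lambda)\le\lambda\,\mathsf E_\beta(\Lambda),\qquad\text{(b)}\ \ \mathsf E_\beta(\lambda^2\Lambda)\le\lambda\,\mathsf E_\beta(\Lambda).$$

*Proof.* Increasing $\beta$ or $\Lambda$ relaxes (2). For (a), dividing $\Lambda,R,\beta$ by $\lambda$ leaves the game unchanged. For (b), replace $(\lambda^2\Lambda,R)$ by $(\Lambda,R/\lambda)$. Each $v_m(a)$ shrinks by at most a factor $\lambda$, so $I$ grows by at most a factor $\lambda$. The threshold in (2) grows by exactly $\lambda$. In both cases $\varepsilon\ge R/T$ is preserved, and $\sqrt{\beta\Lambda}$ scales as claimed. ∎

With few actions, the game can be replaced by a condition on sequences. Let $\mathsf S(\Lambda)$ be the supremum of $\sqrt\Lambda$ and of all $R$ for which there are $\varepsilon\ge R/T$ and a sequence $(x_i,m_i,f_i)_{i\le d}$ satisfying, for each $i$,
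$$V_{f_i}(x_i)\ge\bar m_i+d\varepsilon,\qquad\sum_{j\le i}\max_a\frac{\psi(f_i(x_j,a)\mid m_j(a),v_{m_j}(a))}{\varepsilon+\Delta_{m_j}(a)}\le\frac dR.\tag{3}$$

**Proposition 4.3.** $\frac12\mathsf S(\Lambda)\le\mathsf E(\Lambda)\le A\,\mathsf S(\Lambda)$.

### 4.2 Lower Bound

**Theorem 4.4.** For every $\mathcal F$ and $\Lambda\ge1$, $\ \mathsf E(\Lambda)\lesssim\mathfrak M(\Lambda)+\sqrt\Lambda$. This holds even if the contexts are fixed before play.

*Proof sketch.* Run the algorithm on blocks of rounds with mean rewards $m_i$, and use its expected play counts as replies in the game. If it would explore too much in a block, show that block only with small probability. Either the algorithm pays order $R$ for exploration, or some block is shown surely and its witness goes unnoticed. Appendix C has the full proof.

### 4.3 Upper Bound

**Theorem 4.5.** For every $\mathcal F$ and $\Lambda\ge1$,
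$$\mathfrak M(\Lambda)\lesssim\log^2T\cdot\mathsf E_L(\Lambda\vee L)\le L\log^2T\cdot\mathsf E(\Lambda).$$

The second inequality is Lemma 4.2. For the first, we may assume $\Lambda\ge L$. Set $R=2\mathsf E_L(\Lambda)$, and assume $R<T$, as otherwise the claim is trivial. The learner wins every game with $\beta=L$ and $\varepsilon\ge R/T$. The difficulty is that a stage stands for many rounds on one context, whereas real contexts may never repeat. Algorithm 1 has four elements.

**1. Passing to a prior.** By minimax duality, it suffices to compete against a known prior over environments. Rewards are randomly rounded to multiples of $1/T$, preserving their means. The learner can then compute the predictive mean $m_t(a)$ and predictive variance $u_t(a)$ of each rounded reward.

**2. Spending the adversary's variance.** The game prescribes the variances $v_m$, but the true ones may be larger. The learner plays the action with the largest excess half of the time. This charges the excess to the budget $\Lambda$.

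**3. Choosing the exploration cost.** For each possible advantage $\alpha$ of $V_{f^\star}(x_t)$ over $\bar m_t$, the learner raises $\varepsilon$ until its winning strategy leaves no witness.

**4. Storing few stages.** The last cost level that still had a witness stores the round with small probability. The adversary cannot win, so expensive levels are rarely needed. Parallel copies of each game ensure that most copies have stored little information against $f^\star$.

> **Algorithm 1.**
>
> Let $\mathcal S=\{2^jR/T:j=0,1,\dots\}\cap(0,1]$, $J=|\mathcal S|$, $K=\lceil8\log T\rceil$, and $\theta_\alpha=\alpha/(2048JR)$. For all $\varepsilon\le\alpha$ in $\mathcal S$ and $k\in[K]$, keep a *copy* $(\alpha,\varepsilon,k)$ of the game with $\beta=L$ and $d=\alpha/\varepsilon$. Each copy stores a list of stages, initially empty. In round $t$:
>
> 1. Observe $x_t$ and compute $m_t,u_t$.
> 2. Let $\hat a_t$ maximize $\frac R\Lambda u_t(a)-\Delta_{m_t}(a)$, and let $\eta_t\ge0$ be the maximum.
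> 3. Offer $(x_t,m_t)$ as the next stage to every copy with $\varepsilon\ge\eta_t$, and compute the reply of the learner's winning strategy. The copy is *alarmed* if this stage would have a witness.
> 4. For each $(\alpha,k)$, define $q_t^{\alpha,k}$ and $\tilde q_t^{\alpha,k}$, which by default are point masses on a greedy action. If $\alpha\ge\eta_t$, take the least $\varepsilon\in\mathcal S\cap[\eta_t,\alpha]$ whose copy is not alarmed, and let $q_t^{\alpha,k}$ be its reply. If $\varepsilon/2$ is also in this set, call the alarmed copy $(\alpha,\varepsilon/2,k)$ a *candidate*, and let $\tilde q_t^{\alpha,k}$ be its reply.
> 5. Draw $a_t$ from $p_t=\frac12\delta_{\hat a_t}+\frac1{4JK}\sum_{\alpha,k}(q_t^{\alpha,k}+\tilde q_t^{\alpha,k})$.
> 6. Each candidate independently stores the offered stage with probability $\theta_\alpha$.

Every stored stage has a witness, so a copy stores fewer than $d$ stages. A copy with $\varepsilon=\alpha$ has $d=1$ and is never alarmed, so Step 4 is well defined. Appendix D analyzes the algorithm and removes the need to know $\Lambda$.

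**Corollary 4.6.** There is an algorithm, independent of $\Lambda$, such that every environment with budget $\Lambda\ge1$ gives
$$\mathbb E\,\mathrm{Reg}_T\lesssim\log^3T\cdot\mathsf E_L(\Lambda\vee L)\lesssim L\log^3T\cdot\big(\mathfrak M(\Lambda)+\sqrt\Lambda\big).$$

## 5 The Shape of the Regret

**Theorem 5.1 (Square-root law).** For every $\mathcal F$ and all $\Lambda\ge\Lambda_0\ge1$,
$$\mathfrak M(\Lambda)\lesssim\log^2T\,\Big(\sqrt{L\Lambda/\Lambda_0}+L\Big)\Big(\mathfrak M(\Lambda_0)+\sqrt{\Lambda_0}\Big).$$

*Proof.* By Lemma 4.2,
$$\mathsf E_L(\Lambda\vee L)\le L\,\mathsf E\big((\Lambda/L)\vee1\big)\le L\Big(1\vee\sqrt{\Lambda/(L\Lambda_0)}\Big)\mathsf E(\Lambda_0).$$
Now apply Theorems 4.4 and 4.5. ∎

At $\Lambda_0=1$, this has the form of the upper bound of Jia et al., with $1+\mathfrak M(1)$ in place of $d_{\rm elu}$. Conversely, any bound of the form $D\sqrt\Lambda$ must have $D\ge\mathfrak M(1)$. Without contexts, one could prove such a law by repeating actions and averaging their rewards. Adversarial contexts rule out that argument.

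The square-root law is essentially the only constraint. Call $\phi:[1,T]\to\mathbb R$ *admissible* if it is nondecreasing, $\phi(\Lambda)/\sqrt\Lambda$ is nonincreasing, and $\sqrt\Lambda\le\phi(\Lambda)\le T$.

**Theorem 5.2 (All shapes).** For every class, $\mathsf E$ is admissible. Conversely, for every admissible $\phi$ there is a class with $\log|\mathcal F|\lesssim\log^2T$ such that
$$\phi(\Lambda)\lesssim\mathfrak M(\Lambda)+\sqrt\Lambda\lesssim\log^3T\cdot\phi(\Lambda)\qquad\text{for all }\Lambda\in[1,T].$$

For example, one class has regret about $T^{1/3}\Lambda^{1/5}$. Another alternates between plateaus and square-root growth.

The next result locates the obstruction found by Jia et al. Let $\rho\ge1$ bound the dimension of $\operatorname{span}\{f(x,\cdot):f\in\mathcal F\}$ for every $x$. One can always take $\rho=A$. Let
$$d_V=1+d_{\rm elu}\big(\{V_f:f\in\mathcal F\};1/T\big).$$

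**Theorem 5.3 (Optimal values).** For $\beta\ge1$, $\ \mathsf E_\beta(\Lambda)\lesssim\sqrt{\rho d_V\beta\Lambda}+\rho d_V\beta$. Consequently,
$$\mathfrak M(\Lambda)\lesssim\log^2T\,\big(\sqrt{\rho d_V\Lambda L}+\rho d_VL\big).$$

Suppose all functions have the same optimal values, so that $d_V=1$. Then the rate $\tilde O(\sqrt{A\Lambda L}+AL)$, which Jia et al. refuted in general, holds regardless of $d_{\rm elu}(\mathcal F)$.

Theorem 5.3 also shows that (1) needs its $\log|\mathcal F|$ factor. Take $n\le T$ contexts, two actions, and all $2^n$ ways to assign the means $(1,0)$ or $(0,1)$ to each context. Then $\mathsf E(1)\lesssim1$, while showing each context once gives $\mathfrak M(1)\ge n/2$.

Theorems 5.2 and 5.3 are proved in Appendix E.

## 6 Weak Adversary Case

Modify Definition 4.1 as follows. The adversary announces a context $x$ and reward laws $Q=(Q_a)_{a\in\mathcal A}$ on $[0,1]$, and $m$ denotes their means. The information is
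$$I^{\rm w}(f;x,Q,p)=\inf_P\Big\{\mathbb E_{a\sim p}H^2(P_a,Q_a)+\frac1\Lambda\max_a\operatorname{Var}(P_a)\Big\},$$
where each $P_a$ ranges over laws on $[0,1]$ with mean $f(x,a)$. Let $\mathsf E^{\rm w}(\Lambda)$ be the resulting complexity at $\beta=1$.

**Theorem 6.1.** For every $\mathcal F$ and all $\Lambda\ge\Lambda_0\ge1$,
$$\mathsf E^{\rm w}(\Lambda)\lesssim\mathfrak M^{\rm w}(\Lambda)+\sqrt\Lambda\lesssim L\log^2T\cdot\mathsf E^{\rm w}(\Lambda),\qquad\mathsf E^{\rm w}(\Lambda)\le2\sqrt{\Lambda/\Lambda_0}\;\mathsf E^{\rm w}(\Lambda_0).$$

The proof is in Appendix F.

## 7 Open Questions

**Computation.** The upper bounds hold in expectation, rely on minimax duality, and give no efficient algorithm. Can an efficient algorithm for budget $1$ be converted efficiently into one that obeys the square-root law?

**The remaining slack.** Inequality (1) does not resolve regret below $\sqrt\Lambda$. We also do not know whether Theorem 5.1 needs its $\log|\mathcal F|$ factors.

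## Appendix A. Related Work

**Variance-dependent bounds.** Wang et al. (2024) prove second-order bounds when the class specifies reward distributions. Li and Gu (2025) give bounds through a decoupling coefficient when noise levels are revealed. He and Gu (2025) prove lower bounds for linear classes under general variance sequences.

**Class-specific complexity.** Foster et al. (2020) relate gap-dependent regret to star numbers and eluder dimensions. Raman et al. (2024) classify the rates of realizable apple tasting, a noiseless binary problem that includes the example in Section 4.1.

**Techniques.** The proofs borrow several ideas.

- Stopping an algorithm once its reference regret is large is due to Glasgow and Rakhlin (2023).
- The passage to a prior follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019).
- Lemma D.1 is a standard Bayesian argument; see Walker (2004).
- The parallel copies are inspired by the disjoint subsequences of Russo and Van Roy (2013).
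- Lemma B.1 is a variant of an inequality of Wang et al. (2024).
- Gap-weighted optimal designs appear in Foster et al. (2021).
- The infimum in $I^{\rm w}$ follows the hybrid DEC of Chen and Rakhlin (2025).

## Appendix B. Technical Tools

Write $s=y-\mu$ and $\psi=\psi(y\mid\mu,v)$. Since $s^2\le\psi\cdot(v+|s|)$, for $v\le1$ we have
$$|s|\le\psi+\sqrt{v\psi},\qquad s^2\le2\psi.\tag{4}$$

**Lemma B.1.** Let $P,Q$ be laws on $[0,1]$, where $P$ has mean $y$, and $Q$ has mean $\mu$ and variance $u$. With $H=H(P,Q)$,
$$|s|\le H^2+2\sqrt u\,H,\qquad\psi(y\mid\mu,u)\le16H^2.$$

*Proof.* Assume $s\ne0$. We have $s=\int(r-\mu)(dP-dQ)$ and
$$dP-dQ=(\sqrt{dP}-\sqrt{dQ})^2+2\sqrt{dQ}\,(\sqrt{dP}-\sqrt{dQ}).$$
Using $\operatorname{sign}(s)(r-\mu)\le b\le1$ and Cauchy–Schwarz gives $|s|\le bH^2+2\sqrt uH$. So either $|s|\le2bH^2$ or $s^2\le16uH^2$. In both cases $\psi\le16H^2$. ∎

**Lemma B.2.** Let $0\le v\le\mu(1-\mu)$. There are laws $Q_{\mu,v}$ and $Q^y_{\mu,v}$ on $[0,1]$, for all $y\in[0,1]$, such that $Q^y_{\mu,v}$ has mean $y$ and variance at most $2v+|s|$, and
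$$H^2(Q_{\mu,v},Q^y_{\mu,v})\le8\psi(y\mid\mu,v).$$

*Proof.* We first construct $Q=Q_{\mu,v}$ with mean $\mu$ and variance at most $2v$, such that the mass $q<1$ of each endpoint $e\in\{0,1\}\setminus\{\mu\}$ satisfies
$$\frac q{1-q}\ge\frac v{4(e-\mu)^2}.\tag{5}$$
If $v=0$, take $Q=\delta_\mu$. Otherwise assume by symmetry that $\mu\le1/2$. Let $B_z$ be the law on $\{0,z\}$ with mean $\mu$, and set
$$z=\mu+v/\mu\le1,\qquad Q=(1-v/\mu)B_z+(v/\mu)B_1.$$
The laws $B_z$ and $B_1$ have variances $v$ and $\mu(1-\mu)$, so $Q$ has variance at most $2v$. The mass off $0$ is at most $\mu/z$, so the odds of $0$ are at least $v/\mu^2$. The mass at $1$ is at least $v$, and $4(1-\mu)^2\ge1$. This proves (5).

Take $Q^\mu=Q$. For $y\ne\mu$, let $e$ be the endpoint on the side of $y$, so that $|e-\mu|=b$. Put $w=|s|/b$ and $Q^y=(1-w)Q+w\delta_e$. This law has mean $y$, and its second moment about $\mu$ is at most $2v+wb^2\le2v+|s|$. Applying $(\sqrt c-\sqrt{c'})^2\le(c-c')^2/(c\vee c')$ to each atom, and then (5),
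$$H^2\le w^2(1-q)+\frac{w^2(1-q)^2}{q+w(1-q)}\le\frac{2w^2}{q/(1-q)+w}\le\frac{2s^2}{v/4+b|s|}\le8\psi.\qquad∎$$

**Lemma B.3** (Foster et al., 2024, Lemma D.2). Let $\mathbb P_0,\mathbb P_1$ be laws of a finite sequence, with conditional laws $P_{0,t},P_{1,t}$ for the $t$-th entry given the past. Then $H^2(\mathbb P_0,\mathbb P_1)\le7\,\mathbb E_0\sum_tH^2(P_{0,t},P_{1,t})$.

**Lemma B.4.** Let $Z_t\in[0,1]$ be adapted, with conditional means $z_t$. Each of the following holds for all $n$ at once, with probability at least $1-\delta$:
$$\sum_{t\le n}Z_t\le2\sum_{t\le n}z_t+\log\frac1\delta,\qquad\sum_{t\le n}z_t\le2\sum_{t\le n}Z_t+2\log\frac1\delta.$$

*Proof.* On $[0,1]$, $e^Z\le1+2Z$ and $e^{-Z}\le1-Z/2$. So $\exp\sum(Z_t-2z_t)$ and $\exp\sum(z_t/2-Z_t)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma B.5** (Kiefer and Wolfowitz, 1960). For a linear space of functions on $\mathcal A$ of dimension at most $n$, there is a distribution $q$ with $\|h\|_\infty^2\le n\,\mathbb E_qh^2$ for every $h$ in the space.

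## Appendix C. Omitted Proofs in Sections 4.1 and 4.2

### C.1 Proof of Proposition 4.3

Let $\Gamma_{ij}$ be the $j$-th summand in (3). Every allowed reply has $\mathbb E_{p_j}(\varepsilon+\Delta_{m_j})\le2\varepsilon$, so $I(f_i;x_j,m_j,p_j)\le2\varepsilon\Gamma_{ij}$. A sequence satisfying (3) therefore wins the game with $\beta=2$. By Lemma 4.2, $\mathsf S\le\mathsf E_2\le2\mathsf E$.

Conversely, let the learner put mass $\varepsilon/(A(\varepsilon+\Delta_m(a)))$ on each $a$, and the remainder on a greedy action. This reply is allowed and gives $I\ge\varepsilon\Gamma_{ij}/A$. An adversary that wins with target $R$ and $\beta=1$ thus produces a sequence with $\sum_{j\le i}\Gamma_{ij}\le Ad/R$. Replacing $R$ by $R/A$ can only increase $v_m$, so (3) holds with target $R/A$. ∎

### C.2 Proof of Theorem 4.4

Let $\beta=10^{-4}$. By Lemma 4.2(a), $\mathsf E(\Lambda)\le\beta^{-1}\mathsf E_\beta(\beta\Lambda)$. Suppose the adversary wins with parameters $(\beta\Lambda,R,\beta,\varepsilon,d)$, where $R>4$ and $\varepsilon\ge R/T$. It suffices to prove
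$$\mathfrak M(\Lambda)\ge(R-\sqrt\Lambda)/12.\tag{6}$$
Fix an algorithm, and let $n=\lfloor R/(d\varepsilon)\rfloor$. Since $d\varepsilon\le1$, we have $R/2\le nd\varepsilon\le R$ and $nd\le T$.

**The reference experiment.** There are $d$ blocks. Block $i$ is included with probability $\pi_i$, by an independent coin. If included, it shows context $x_i$ for $n$ rounds, and action $a$ has reward law $Q_{m_i(a),v_{m_i}(a)}$. Playing $a$ incurs *cost* $\Delta_{m_i}(a)$. The experiment halts as soon as the total cost reaches $R/4$. So the total cost is always at most $R/4+1$.

We define the nonrandom objects $x_i,m_i,\pi_i,p_i$ inductively. The winning strategy gives $(x_i,m_i)$ from $p_1,\dots,p_{i-1}$. Let $N_i(a)$ be the expected number of plays of $a$ in block $i$, given that its coin says to include it. No plays occur after a halt. This number does not depend on $\pi_i$ or on later blocks. Set
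$$c_i=\sum_aN_i(a)\Delta_{m_i}(a),\qquad\pi_i=\min\{1,n\varepsilon/c_i\},$$
with $\pi_i=1$ if $c_i=0$. Let $p_i$ put mass $\pi_iN_i(a)/(2n)$ on each $a$, and the remaining mass on a greedy action $a_i^\circ$. This reply is allowed. The remaining mass is at least $1/2$, so
$$\pi_iN_i(a)+n\mathbf 1\{a=a_i^\circ\}\le2n\,p_i(a).\tag{7}$$

**Choosing the true function.** The expected total cost is
$$\sum_i\min\{c_i,n\varepsilon\}\le R/4+1<nd\varepsilon.$$
Hence some block $i_0$ has $\pi_{i_0}=1$. There are two cases.

- If the experiment halts with probability at least $1/2$, let $i=d$, and let $E$ be the event that it halts.
- Otherwise let $i=i_0$, and let $E$ be the event that it has not halted by the end of block $i$.

Discard the blocks after $i$, and call the resulting law $\mathbb P_0$. In both cases $\mathbb P_0(E)\ge1/2$. Let $f$ be a witness for stage $i$. Define $\mathbb P_1$ in the same way as $\mathbb P_0$, but with reward laws $Q^{f(x_j,a)}_{m_j(a),v_{m_j}(a)}$ in block $j$.

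For a round $t$ in block $j$, write $s_t(a)=f(x_j,a)-m_j(a)$ and $a_t^\circ=a_j^\circ$. Let $W=\sum_t(|s_t(a_t)|+|s_t(a_t^\circ)|)$. The regret of round $t$ under $f$ is
$$\big(V_f(x_j)-\bar m_j\big)+\Delta_{m_j}(a_t)-s_t(a_t).$$
In the first case, use $V_f(x_j)-\bar m_j\ge s_t(a_t^\circ)$ and sum over all rounds. In the second case, block $i$ is played in full on $E$. Sum over that block only, using $V_f(x_i)-\bar m_i\ge d\varepsilon$. Either way,
$$\text{the regret under }f\text{ is at least }R/4-W\text{ on }E.\tag{8}$$

**Changing the measure.** Let $\Psi$ be the sum of $\psi(f(x_j,a)\mid m_j(a),v_{m_j}(a))$ over all rounds $t$ and both choices $a=a_t$ and $a=a_t^\circ$. By (7) and (2),
$$\mathbb E_0\Psi\le2n\beta d\varepsilon/R\le2\beta.$$
The corresponding sum of $v_{m_j}(a)$ is always at most
$$\frac{\beta\Lambda}R\big(2nd\varepsilon+R/4+1\big)\le3\beta\Lambda.$$
By (4) and Cauchy–Schwarz, $\mathbb E_0W\le2\beta+\sqrt{6\beta^2\Lambda}\le5\beta\sqrt\Lambda$. So $\mathbb P_0(W>\sqrt\Lambda/4)\le0.01$.

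Lemmas B.2 and B.3 give $H^2(\mathbb P_0,\mathbb P_1)\le112\beta$. The total variation distance is at most $H$, and so at most $0.11$. Therefore $E'=E\cap\{W\le\sqrt\Lambda/4\}$ has $\mathbb P_1(E')\ge1/3$.

**Meeting the budget.** On $E'$, the total variance under $\mathbb P_1$ is at most $6\beta\Lambda+W\le\Lambda$. Define an environment with $f^\star=f$ that shows the included blocks, followed by a fixed context until round $T$. Its rewards follow $\mathbb P_1$. They become noiseless once the experiment ends, or once the next reward would exceed the budget.

This environment has budget $\Lambda$ and gives $E'$ the same probability. By (8), its expected regret is at least $(R-\sqrt\Lambda)/12$. Some fixed outcome of the coins does at least as well, and that outcome fixes the context sequence. This proves (6). ∎

## Appendix D. Omitted Proofs in Section 4.3

### D.1 The Bayesian Problem

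Rounding adds at most $T^{-2}$ to each variance. After rounding, there are finitely many deterministic algorithms. Represent each environment by its vector of expected regrets, with one coordinate per deterministic algorithm.

Suppose every finitely supported prior admits an algorithm with expected regret at most $B$. Then the convex hull of these vectors misses the open set in which all coordinates exceed $B$. A separating hyperplane gives a mixture of algorithms with expected regret at most $B$ in every environment. We may therefore fix a finitely supported prior.

Let $\mathcal G_t$ consist of $x_t$ and everything the learner saw or drew before round $t$, with rewards in rounded form. Let $\mathcal H_t=\sigma(\mathcal G_t,f^\star)$. Let $P_{t,a}$ and $P^\star_{t,a}$ be the laws of the rounded reward of action $a$ given $\mathcal G_t$ and $\mathcal H_t$, respectively. The first has mean $m_t(a)$ and variance $u_t(a)$. The second has mean $f^\star(x_t,a)$. Put
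$$h_t=\mathbb E_{a\sim p_t}H^2(P^\star_{t,a},P_{t,a}),\qquad s_t(a)=f^\star(x_t,a)-m_t(a),\qquad\omega_t=V_{f^\star}(x_t)-\bar m_t.$$
Then
$$\mathrm{Reg}_T=\sum_t\big(\omega_t+\Delta_{m_t}(a_t)-s_t(a_t)\big).\tag{9}$$

**Lemma D.1.** $\mathbb E\sum_th_t\le L$ and $\mathbb P(\sum_th_t>2L)\le1/T$.

*Proof.* Let $\nu_t$ be the posterior of $f^\star$ given $\mathcal G_t$, where $\mathcal G_{T+1}$ is the final history. Set $Y_t=\nu_t(f^\star)^{-1/2}\ge1$. Then $\mathbb EY_1=\mathbb E\sum_f\sqrt{\nu_1(f)}\le\sqrt{|\mathcal F|}$.

Let $O$ and $O^\star$ be the laws, given $\mathcal G_t$ and $\mathcal H_t$, of the observations added in $\mathcal G_{t+1}$. By Bayes' rule,
$$\mathbb E[Y_{t+1}/Y_t\mid\mathcal H_t]=\sum_o\sqrt{O(o)O^\star(o)}=1-\tfrac12H^2(O,O^\star)\le e^{-h_t/2}.$$
The last step is data processing, since these observations include $a_t$ and its rounded reward. Thus $\mathbb E\exp(\frac12\sum_th_t)\le\sqrt{|\mathcal F|}$. Apply Jensen's and Markov's inequalities. ∎

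### D.2 Analysis of the Copies

The next lemma serves for both adversaries.

**Lemma D.2.** Run Algorithm 1 with $1\le R<T$, and suppose the learner wins all the games it uses. Let $\iota_t:\mathcal A\to[0,\infty)$ be $\mathcal H_t$-measurable, and write $\bar\iota_t=\mathbb E_{p_t}\iota_t$. Assume that:

1. in every copy with $\varepsilon\ge\eta_t$, the information of $f^\star$ in the offered stage with reply $q$ is at most $\mathbb E_q\iota_t$;
2. $\mathbb P(\sum_t\bar\iota_t>32L)\le2/T$.

Then
$$\mathbb E\sum_t\big(\omega_t+\Delta_{m_t}(a_t)\big)\lesssim J^2R+\mathbb E\sum_t\big(\eta_t+\Delta_{m_t}(\hat a_t)\big).$$

*Proof.* Let $\varepsilon_t^0=(R/T)\vee2\eta_t$. Note that $\sum_t\varepsilon_t^0\le R+2\sum_t\eta_t$.

**Exploration cost.** If a pair $(\alpha,k)$ has no candidate, its two distributions have total expected gap $\Delta_{m_t}$ at most $\varepsilon_t^0$. If it has a candidate $(\alpha,\varepsilon,k)$, the total is at most $3\varepsilon$. Hence
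$$\mathbb E_{p_t}\Delta_{m_t}\le\Delta_{m_t}(\hat a_t)+\varepsilon_t^0+\frac1{4JK}\sum_{\text{candidates }(\alpha,\varepsilon,k)}3\varepsilon.$$
A copy stores fewer than $\alpha/\varepsilon$ stages. The expected number of rounds in which it is a candidate is therefore at most $\alpha/(\varepsilon\theta_\alpha)=2048JR/\varepsilon$. There are at most $J^2K$ copies, so the last term contributes $O(J^2R)$ in expectation over all rounds.

**Most copies keep $f^\star$ eligible.** Let $\tau_\alpha=L\alpha/R$ be the threshold in (2). For each candidate in each round, let $I$ be the information of $f^\star$ in the offered stage. Define $Z=\min\{1,I/\tau_\alpha\}$ if the stage is stored, and $Z=0$ otherwise.

Each reply has weight $1/(4JK)$ in $p_t$, and $\theta_\alpha/\tau_\alpha=1/(2048JL)$. By assumption 1, the conditional means of the variables $Z$ in round $t$ sum to at most
$$\frac{4JK\,\bar\iota_t}{2048JL}=\frac{K\bar\iota_t}{512L}.$$
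By assumption 2 and Lemma B.4, with probability at least $1-3/T$ we have both
$$\sum_t\bar\iota_t\le32L\qquad\text{and}\qquad\sum Z\le K/8+\log T\le K/4.$$
Work on this event. Call $k$ *good* if the variables $Z$ with index $k$ sum to at most $1/2$. At least $K/2$ indices are good. No $Z$ with a good index was truncated. So in every copy with a good index, the stored information of $f^\star$ is at most $\tau_\alpha/2$ at all times.

**The optimal value.** Suppose $\omega_t>\varepsilon_t^0$, and let $\alpha$ be the largest element of $\mathcal S$ not exceeding $\omega_t$. Then $\alpha>\omega_t/2\ge\eta_t$.

For each good $k$, the copy that supplied $q_t^{\alpha,k}$ is not alarmed. Since $f^\star$ satisfies the first condition in (2), it must violate the second. Its information in the offered stage therefore exceeds $\tau_\alpha/2$. By assumption 1,
$$\bar\iota_t\ge\frac1{4JK}\cdot\frac K2\cdot\frac{\tau_\alpha}2\ge\frac{L\,\omega_t}{32JR}.$$
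Thus $\sum_t\omega_t\le\sum_t\varepsilon_t^0+1024JR$ on the event. Its complement adds at most $3$ to the expectation. ∎

### D.3 Proof of Theorem 4.5

Recall that $\Lambda\ge L$ and $R=2\mathsf E_L(\Lambda)\ge2\sqrt{L\Lambda}$. Take
$$\iota_t(a)=\psi\big(f^\star(x_t,a)\mid m_t(a),u_t(a)\big).$$
For $\varepsilon\ge\eta_t$, the definition of $\eta_t$ gives $u_t(a)\le\frac\Lambda R(\varepsilon+\Delta_{m_t}(a))$. Also $u_t(a)\le m_t(a)(1-m_t(a))$, because rewards lie in $[0,1]$. So $u_t\le v_{m_t}$, which gives assumption 1 of Lemma D.2. Lemma B.1 gives $\bar\iota_t\le16h_t$, so Lemma D.1 gives assumption 2 and $\mathbb E\sum_t\bar\iota_t\le16L$.

Decomposing the squared prediction error and using (4),
$$\mathbb E\sum_tu_t(a_t)\le\mathbb E\sum_t\big(\sigma_t^2+T^{-2}+s_t(a_t)^2\big)\le\Lambda+1+32L\lesssim\Lambda.$$
Since $p_t(\hat a_t)\ge1/2$,
$$\mathbb E\sum_t\big(\eta_t+\Delta_{m_t}(\hat a_t)\big)=\frac R\Lambda\,\mathbb E\sum_tu_t(\hat a_t)\le\frac{2R}\Lambda\,\mathbb E\sum_tu_t(a_t)\lesssim R.$$
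By (4) and Cauchy–Schwarz, $\mathbb E\sum_t|s_t(a_t)|\lesssim L+\sqrt{L\Lambda}\lesssim R$. Now (9) and Lemma D.2 give $\mathbb E\,\mathrm{Reg}_T\lesssim J^2R$, and $J\lesssim\log T$. ∎

### D.4 Proof of Corollary 4.6

Let $\Lambda_t=\sum_{i\le t}\sigma_i^2$ and $S_t=\min_{f\in\mathcal F}\sum_{i\le t}(r_i-f(x_i,a_i))^2$. The statistic $S_t$ is observable and nondecreasing. For each fixed $f$, the $i$-th summand has conditional mean at least $\sigma_i^2$, with equality for $f^\star$. By Lemma B.4 and a union bound, with probability at least $1-1/T$,
$$\Lambda_t\le2S_t+2L\quad\text{and}\quad S_t\le2\Lambda_t+L\qquad\text{for all }t.\tag{10}$$

Phase $j\ge0$ consists of the rounds with $2^jL\le S_{t-1}+L<2^{j+1}L$. There are $O(\log T)$ phases. In phase $j$, run a fresh algorithm from Theorem 4.5 for budget $5\cdot2^jL$. Under (10), this budget is never exceeded, and only phases with $2^jL\le4(\Lambda\vee L)$ occur.

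Condition on the start of such a phase. Couple it with an environment that turns noiseless when the phase ends or its budget would be exceeded. Under (10), the two agree throughout the phase. By Theorem 4.5 and Lemma 4.2, the phase contributes $O(\log^2T\cdot\mathsf E_L(\Lambda\vee L))$ in expectation. The failure of (10) contributes at most $1$. The corollary's second inequality follows from Lemma 4.2 and Theorem 4.4. ∎

## Appendix E. Omitted Proofs in Section 5

### E.1 Proof of Theorem 5.2

The function $\mathsf E$ is admissible by Lemma 4.2 and because every winning target is at most $T$.

**The class.** Given $\phi$, create one context for each power of two $\Lambda_0\in[1,T]$. For this context, set
$$R_0=\phi(\Lambda_0),\qquad g=\min\{1,R_0/\Lambda_0\},\qquad\gamma=g\sqrt{\Lambda_0}/R_0\le g,\qquad N=\lceil gR_0\rceil.$$
Since $1\le gR_0\le T$, we have $N\le\min\{2gR_0,T\}$. The context has a hidden index $i\in[N]$ and three kinds of actions.

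- There are $N$ *arms*. Arm $i$ has mean $(1+g)/2$, and the others have mean $1/2$.
- There are $\lceil\log_2N\rceil$ *probes*. Probe $\ell$ has mean $(1+\gamma)/2$ if the $\ell$-th binary digit of $i-1$ is one, and $1/2$ otherwise.
- Any remaining actions have mean $1/2$.

Let $\mathcal F$ contain all choices of the hidden indices. Then $\log|\mathcal F|\lesssim\log^2T$.

**Lower bound.** Play the game with budget $\Lambda_0$, $d=1$, $R=R_0/2$, and $\varepsilon=g/2\ge R/T$. Announce this context and $m\equiv1/2$. Then $v_m\ge\Lambda_0g/(4R_0)$. The best arm has $\psi\le\min\{g,gR_0/\Lambda_0\}=g^2$, and each probe has $\psi\le g/R_0$.

Given the reply $p$, choose an index $i$ with $p(i)\le1/N$. Its information is at most $g^2/N+g/R_0\le2\varepsilon/R$. Hence $\mathsf E_2(\Lambda_0)\ge R_0/2$. For $\Lambda_0\le\Lambda<2\Lambda_0$, it follows that $\phi(\Lambda)\le\sqrt2R_0\lesssim\mathsf E(\Lambda)$. Apply Theorem 4.4.

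**Upper bound.** Treat the contexts separately. Each round on the context above has regret at most $g$.

If $\Lambda\ge\Lambda_0$, play each arm $O(g^{-2}\log T)$ times and commit to the best. By the Azuma–Hoeffding inequality, this fails with probability at most $1/T$. The regret is $O(Ng^{-1}\log T)=O(R_0\log T)$, and $R_0\le\phi(\Lambda)$.

If $\Lambda<\Lambda_0$, play each probe $O(\gamma^{-1}\sqrt\Lambda\log T)$ times. By Freedman's inequality, with probability at least $1-1/T$ the total noise on every probe is $O(\sqrt\Lambda\log T)$. The learner can then read off the index and commit. The regret is $O(R_0\sqrt{\Lambda/\Lambda_0}\log^2T)$, and $R_0\sqrt{\Lambda/\Lambda_0}\le\phi(\Lambda)$.

Summing over the $O(\log T)$ contexts completes the proof. ∎

### E.2 Proof of Theorem 5.3

Suppose the adversary wins with target $R\ge1$, so that $\varepsilon\ge1/T$. Put $\kappa=\Lambda/R$.

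**The learner's reply.** Given $(x,m)$, let $w=\varepsilon+\Delta_m$. The functions $h_f=(f(x,\cdot)-m)/w$ span a space of dimension at most $\rho+1$. Take $q$ from Lemma B.5. The learner puts mass $\varepsilon q(a)/w(a)$ on each $a$, and the remainder on a greedy action. This reply $p$ is allowed. Since $v_m\le\kappa w$,
$$I(f;x,m,p)\ge\varepsilon\,\mathbb E_q\frac{h_f^2}{\kappa+|h_f|}\ge\frac\varepsilon{\rho+1}\cdot\frac{\|h_f\|_\infty^2}{\kappa+\|h_f\|_\infty}.$$

Say that $f$ *deviates* at this stage if $|V_f(x)-\bar m|\ge\varepsilon$. If $V_f(x)\ge\bar m+\varepsilon$, then $h_f\ge1$ at the best action of $f$. If $V_f(x)\le\bar m-\varepsilon$, then $h_f\le-1$ at a greedy action. So a deviation gives information at least $\varepsilon/((\rho+1)(1+\kappa))$.

By (2), the witness $f_i$ deviates at no more than $\zeta d$ of the stages $j\le i$, where
$$\zeta=(\rho+1)(1+\kappa)\beta/R.$$
Stage $i$ is one of them, so $\zeta d\ge1$.

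**Extracting an eluder sequence.** We claim that $1/\zeta\le8d_V$. We may assume $\zeta\le1/8$, and then $d\ge8$.

Delete the stages at which $f_d$ deviates. At least $7d/8$ remain. Color them in increasing order, giving stage $i$ a color different from those of the earlier stages at which $f_i$ deviates. At most $\zeta d$ colors are needed, so some color class $C$ has size at least $1/(2\zeta)$.

For $j<i$ in $C$, neither $f_i$ nor $f_d$ deviates at stage $j$. Hence, for every $i\in C$,
$$\sum_{j\in C,\ j<i}(V_{f_i}-V_{f_d})^2(x_j)\le4d\varepsilon^2,\qquad(V_{f_i}-V_{f_d})(x_i)>(d-1)\varepsilon\ge2\sqrt d\,\varepsilon.$$
This is an eluder sequence at scale $2\sqrt d\,\varepsilon\ge1/T$. So $|C|\le d_V$, which proves the claim.

With $M=8(\rho+1)d_V\beta$, the claim reads $R\le M(1+\Lambda/R)$. Hence $R\le M+\sqrt{M\Lambda}$. The regret bound follows from Theorem 4.5. ∎

## Appendix F. Omitted Proofs in Section 6

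For families $P,Q$ of reward laws, write
$$\iota^{P,Q}(a)=H^2(P_a,Q_a)+\Lambda^{-1}\max_{a'}\operatorname{Var}(P_{a'}).$$
Apply Lemma B.1 with the roles of $P$ and $Q$ exchanged, and then the AM–GM inequality. Since $\Lambda\ge1$, this gives
$$|\operatorname{mean}(P_a)-\operatorname{mean}(Q_a)|\le2\sqrt\Lambda\;\iota^{P,Q}(a).\tag{11}$$
The weak game depends on $\beta$ and $R$ only through $\beta/R$.

### F.1 Lower Bound

Let $\beta=10^{-4}$. A win with target $R/\beta$ and parameter $1$ is a win with target $R$ and parameter $\beta$. So it suffices to prove (6) for $\mathfrak M^{\rm w}$, given such a win with $R>4$.

Build $\mathbb P_0$ as in Appendix C.2, using the announced laws $Q_j$ as reward laws. Choose $i,E,f$ and define $W$ as there. Statements (7) and (8) are unchanged.

Choose families $P_j$ with means $f(x_j,\cdot)$, close enough to the infima that
$$\sum_{j\le i}\mathbb E_{p_j}\iota^{P_j,Q_j}\le2\beta d\varepsilon/R\le2\beta/n.$$
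Let $\mathbb P_1$ use these laws. By (7) and Lemma B.3, $H^2(\mathbb P_0,\mathbb P_1)\le28\beta$. By (7) and (11), $\mathbb E_0W\le8\beta\sqrt\Lambda$. Therefore $\mathbb P_1(E\cap\{W\le\sqrt\Lambda/4\})\ge1/3$, as before.

The weak budget used is at most $n\sum_j\max_a\operatorname{Var}(P_{j,a})\le2\beta\Lambda$ on every history. Pad with noiseless rounds and apply (8) to obtain (6). ∎

### F.2 Upper Bound

Let $R=2L\,\mathsf E^{\rm w}(\Lambda)\ge2L\sqrt\Lambda$, and assume $R<T$. The learner wins every weak game with $\beta=L$ and $\varepsilon\ge R/T$, because otherwise $\mathsf E^{\rm w}(\Lambda)\ge R/L$.

In the Bayesian problem of Appendix D.1, run Algorithm 1 with these games. Offer the stage $(x_t,(P_{t,a})_a)$, set $\eta_t=0$, and let $\hat a_t$ be greedy. Take $\iota_t=\iota^{P_t^\star,P_t}$. Assumption 1 of Lemma D.2 holds by the definition of $I^{\rm w}$.

Let $y_t=\mathbb E[\sigma_t^2\mid\mathcal H_t]$. Each $P^\star_{t,a}$ is a mixture of laws with the same mean, so its variance is at most $y_t+T^{-2}$. Thus
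$$\bar\iota_t\le h_t+(y_t+T^{-2})/\Lambda.$$
For every $t$, $\mathbb E[\sum_{t'\ge t}y_{t'}\mid\mathcal H_t]\le\Lambda$. Conditioning successively, for each integer $\ell\ge1$,
$$\mathbb E\Big(\sum_ty_t\Big)^\ell\le\ell!\;\mathbb E\sum_{t_1\le\dots\le t_\ell}y_{t_1}\cdots y_{t_\ell}\le\ell!\,\Lambda^\ell.$$
Hence $\mathbb E\exp(\sum_ty_t/(2\Lambda))\le2$, and $\mathbb P(\sum_ty_t>2\Lambda L)\le1/T$. With Lemma D.1, this gives assumption 2 and $\mathbb E\sum_t\bar\iota_t\lesssim L$.

By (11), $\mathbb E\sum_t|s_t(a_t)|\lesssim L\sqrt\Lambda\le R$. Now (9) and Lemma D.2 give $\mathbb E\,\mathrm{Reg}_T\lesssim J^2R$. ∎

### F.3 Square-Root Law

Let $\lambda=\lceil\sqrt{\Lambda/\Lambda_0}\rceil\le2\sqrt{\Lambda/\Lambda_0}$. Replace each law by the law of the average of $\lambda$ independent samples from it. Means are unchanged, variances are divided by $\lambda$, and squared Hellinger distances grow by at most a factor $\lambda$.

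The information at budget $\Lambda_0$ after this replacement is therefore at most $\lambda$ times the information at budget $\Lambda$ before it. So a winning strategy for budget $\Lambda$ and target $R$ gives one for budget $\Lambda_0$ and target $R/\lambda$. Since also $\sqrt\Lambda\le\lambda\sqrt{\Lambda_0}$, we conclude that $\mathsf E^{\rm w}(\Lambda)\le\lambda\,\mathsf E^{\rm w}(\Lambda_0)$. ∎
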